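# An Approximation Scheme for Combined Offloading and Checkpointing on Arbitrary Chains with (1+ε) Times the Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Deep Neural Network is trained, activations that do not fit in GPU memory can be offloaded to the CPU, or deleted and recomputed. Transfers overlap with computations, so these decisions cannot be optimized separately. We study the joint problem for sequential networks, with one GPU, one link and unlimited CPU memory. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time algorithm whose schedule uses memory at most $(1+\varepsilon)M$ and is at most $1+\varepsilon$ times longer than the best schedule with memory $M$. Sizes, durations and bandwidth are arbitrary, and a single layer may fill the GPU. Transfers are indivisible, and schedules may recompute or transfer any tensor at any time. The degree of the polynomial grows very quickly with $1/\varepsilon$, so the result concerns approximability rather than practical planning.

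## 1 Introduction

The backward phase of training consumes the activations of the forward phase in reverse order. Keeping all of them on the GPU is often impossible. *Checkpointing* deletes some of them and pays in computation. *Offloading* sends some of them to the CPU and pays in communication. A good schedule uses both resources at once.

Beaumont, Eyraud-Dubois and Shilova [1] formalized offloading on chains, proved it strongly NP-hard, and solved two relaxations. They concluded by asking for an algorithm that combines offloading with checkpointing. Their later dynamic program [2] is optimal within a structured family of schedules. To our knowledge, no approximation scheme has been published that competes with all schedules.

We give such a scheme for every chain, using $1+\varepsilon$ times the memory. The model has one link and unlimited CPU memory, and gradients may be transferred as well as activations. The only assumption on the instance is that each operation fits in memory on its own.

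There are two main obstacles. First, many short recomputations can overlap a single transfer, and their memory usage must be controlled without making the state exponential. Second, idle link time can be used to prepare activations for distant layers. This can save a constant fraction of the makespan (Proposition 1), and it couples distant parts of the chain. We show that a near-optimal schedule needs only a bounded number of such interactions in each period of bounded length, and that they can be moved along the chain. A linear program can then match the periods that offer help with the layers that need it.

Section 2 reviews earlier work. Section 3 gives the model and the main theorem. Section 4 treats schedules of bounded length by dynamic programming. Section 5 establishes the structure of long schedules, and Section 6 derives the algorithm. Section 7 lists the remaining questions.

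## 2 Related Work

### 2.1 Checkpointing Techniques

Griewank and Walther [3] solve checkpointing on homogeneous chains, and Chen et al. [4] give simple strategies for neural networks. For heterogeneous chains, Beaumont et al. [5] compute the best *memory persistent* schedule, in which a checkpoint is kept until its backward step. They also show that persistence is not always optimal. Checkmate [6] uses integer programming. Aupy et al. [7] solve the homogeneous problem with a second storage level, when transfers do not overlap computations.

### 2.2 Memory Offloading

Offloading was popularized by vDNN [8] and analyzed in [1], whose operations and memory accounting we adopt. The closest work is POFO [2], a pseudo-polynomial dynamic program for the combined problem. It considers persistent schedules that offload during the forward phase, with relaxed transfers. Its model also has two recording modes for a forward step, which ours does not. POET [9] uses integer programming, and SlackSwap [10] is a recent heuristic.

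### 2.3 Approximation Techniques

Our summaries of memory usage adapt Liu's hill–valley decomposition [11] and the typical sequences of Bodlaender and Kloks [12]. Rounding along a tree decomposition of logarithmic height appears in the work of Lampis [13]. We also use shifting [14], linear grouping [15], and the rounding of vertex solutions [16].

## 3 Model and Main Result

### 3.1 Computation Model

For $0\le i<L$, the forward step $F_i$ computes the activation $x_{i+1}$ from $x_i$. The backward step $B_i$ computes the gradient $y_i$ from $x_i$, $x_{i+1}$ and $y_{i+1}$. They have positive durations $u_{F_i},u_{B_i}$ and use temporary memory $\mathrm{ex}^F_i,\mathrm{ex}^B_i$. The size of a tensor $z$ is $|z|\ge0$. All data are rational.

Initially the GPU holds $x_0$ and $y_L$, where $|y_L|=0$. The goal is to compute $y_0$. An *action* is a computation, a *write* (offload) or a *read* (prefetch). The rules are as follows.

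- (A) One computation and one transfer can run at the same time. Neither can be interrupted.
- (B) Transferring $z$ takes time $|z|/B$. The CPU keeps everything that has been written.
- (C) The GPU inputs of an action stay in memory until it ends. Its GPU output and temporary memory are reserved when it starts.
- (D) Releasing a tensor from the GPU is free. Any action may be repeated whenever its inputs are available.

The *need* of a computation is the total size of its inputs, output and temporary memory. An instance with memory $M$ is feasible exactly when every need is at most $M$.

**Problem 1** (Offloading with checkpointing). Given a feasible instance, find a schedule of minimum makespan that uses GPU memory at most $M$. We denote this minimum by $T$.

**Theorem 1.** *For every fixed $\varepsilon>0$, there is a deterministic polynomial-time algorithm that, for any feasible instance of Problem 1, returns a schedule with memory at most $(1+\varepsilon)M$ and makespan at most $(1+\varepsilon)T$.*

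Offloading only in the forward phase cannot give this guarantee.

**Proposition 1.** *There are instances with $T\le2n+O(1)$ on which every schedule that finishes its writes before its first backward step takes time at least $3n-O(1)$, even with memory $4M/3$.*

*Proof.* Take $L=2n+1$, $M=11$, $B=1$, $u_{B_i}=1$ and $u_{F_i}=1/n$. Let $|x_i|=1$ and $|y_i|=4$ for $i\le n$, and $\mathrm{ex}^F_i=9$ for $i<n$. All other sizes are zero.

Write $x_0$, run the forward phase, and read $x_0$ back. Recompute $x_1,\dots,x_n$ in turn, writing one during each of the first $n$ backward steps. During each remaining $B_i$ with $i\geq 1$, read $x_{i-1}$. This takes time $2n+O(1)$.

In a restricted schedule, a gradient of size 4 stays on the GPU from $B_n$ onwards, so no $F_i$ with $i<n$ can run. All but $O(1)$ of $x_0,\dots,x_n$ must therefore be written before the $2n+1$ backward steps. $\square$

### 3.2 Preliminary Results

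We choose units so that $M=B=1$. Fix a small $\delta$ with $1/\delta$ an integer, and let $K=\delta^{-2}$. We prove the theorem with factors $1+O(\delta)$, so all memory usages below are at most 2. Outside Sections 4.3 and 4.4, $O(\cdot)$ hides absolute constants. The words *constant* and *bounded* allow a dependence on $\delta$.

Let $U=\sum_i(u_{F_i}+u_{B_i})$. Writing every activation shows that $U\le T\le U+O(L)$.

Each action creates a *copy* of a tensor. Its *parents* are the actions that created its inputs. An action that computes or transfers $x_j$ has *index* $j$. To *prune* is to remove the actions that are not ancestors of a required action, and to release each copy after its last use. To *pause* is to postpone everything that has not started. Within one time unit of a pause, the link is free for extra transfers.

We fix an optimal schedule that is pruned, writes no tensor twice, and never leaves both resources idle. In this schedule,

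$(*)$ *the transfers that overlap one computation, or that lie between two consecutive computations, have total size at most 2.*

Indeed, a copy that was read is never written. So the copies written are all in memory at the start of the period, and those read are all in memory at its end.

**Lemma 1.** *It suffices to treat instances in which every computation lasts at most $K$.*

*Proof.* Truncate all durations at $K$, and let $\Delta$ be the resulting decrease of $U$. By $(*)$, each long computation of the optimal schedule can be shortened to $K$ by removing time in which the link is idle. The new optimum is thus at most $T-\Delta$.

Conversely, take a pruned schedule for the truncated instance. Restore the duration of the first execution of each step, which costs $\Delta$. For a truncated forward step, pause to write its first output, and replace each repetition by a pause and a read. This costs at most 2 per execution of length $K$. $\square$

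An *epoch* is a part of a schedule that starts and ends with an empty GPU. After any computation, we can pause, write the content of the GPU and read it back. This *cut* separates two epochs and costs at most 3. When working with epochs, we assume that $x_0$ and $y_L$ are initially on the CPU, which costs at most 1.

A *plan* is a sequence of epochs with one relaxation. A read of $x_j$ may be *borrowed*, meaning that it has no preceding write, provided that an earlier epoch computed an activation of index at least $j$. In a plan, the first computation of each activation counts as required. The *debt* is the total size of the distinct activations borrowed, and

$$\text{cost}=\text{length}+\text{number of epochs}+\frac2\delta\,\text{debt}.$$

**Lemma 2.** *A plan can be turned into a schedule of makespan at most its cost, using $\delta$ more memory.*

*Proof.* Activations are first computed in increasing order, so each borrowed activation was computed in an earlier epoch. Retain its first copy. Pause and write the retained copies whenever their total size exceeds $\delta$, and at the end of each epoch. With debt $D$, the writes take time $D$, and waiting for the link takes at most $D/\delta$. $\square$

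## 4 Schedules of Bounded Length

### 4.1 Frames

A *frame* divides a time interval into consecutive *slots*. For each of the two resources it specifies disjoint *bins*, each a union of consecutive slots. Its *shape* is this description without the slot lengths.

In a *framed* epoch, each action is assigned to a bin of its resource, and the total duration assigned to a bin is at most its length. A computation in a one-slot bin is *free*. Every other action is *rigid*: for memory and precedence, it is considered to last for its entire bin. Copies are released inside slots or between them. The free computations and releases inside a slot are its *steps*, and they are totally ordered.

A framed epoch can be executed directly. If every bin overflows by at most $\alpha$, lengthening every slot by $\alpha$ repairs it.

**Lemma 3.** *An epoch, or a whole schedule, of bounded length $\ell$ can be framed with a bounded number of slots and at most one rigid computation per bin. Its length grows by $O(\delta\ell)$ and its memory by $O(\delta)$.*

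*Proof.* Let $\tau=\delta\min(1,\ell)$. For some $\sigma\in\{\delta\tau,\delta^2\tau,\dots,\delta^{1/\delta}\tau\}$, the transfers with size in $(\sigma,\sigma/\delta]$ total at most $\delta\ell$. Call a transfer *large* if its size exceeds $\sigma$, and *small* otherwise. There are at most $2\delta\ell/\sigma$ large transfers, and each gets its own bin.

Divide time at the multiples of $\tau$ and at both ends of each large transfer. This gives $O(\delta\ell/\sigma)$ intervals. For an interval $J$ outside the large transfers, let $r_J$ and $w_J$ be the time spent reading and writing. Lengthen $J$ by $2\sigma$, and give it a read bin of length $r_J+\sigma$ and a write bin of length $w_J+\sigma$. Add an initial read bin and a final write bin, both of length $\tau+\sigma$. The total extension is $O(\delta\ell)$.

Assign the small reads in their original order. The bins up to that of $J$ receive the longest prefix of volume at most $\tau+\sigma+\sum_{J'\le J}r_{J'}$. These reads fit in their bins. Since $r_J\le\tau$, a read that originally ended in $J$ now ends before $J$. The volume read ahead of its original time never exceeds $3\tau$. Treat the small writes symmetrically, with time reversed.

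If a read now precedes the write that supplies it, delete the read and keep the original copy. Its memory is already counted, either as a delayed write or as an early read.

Finally, each computation that crosses a slot boundary gets its own bin, with new slot boundaries at its ends. Each remaining slot is a processor bin. $\square$

### 4.2 Memory Profiles

The *load* of a set of actions is the GPU memory held by their copies and temporary data. In a slot it is described by a *profile*: a *peak* during each of their steps, and a *rest* before, between and after these steps.

Given a unit $\gamma$, the *level* of a step is the least positive multiple of $\gamma$ that is at least its peak. For $h=\gamma,2\gamma,\dots$, define two positions.

- $l(h)$ is the leftmost position of minimum rest before the first step of level above $h$.
- $r(h)$ is the leftmost position of minimum rest after the last step of level above $h$.

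If there is no such step, the minimum is over all positions. Let $l(0)$ and $r(0)$ be the two ends. Then $l(0)\le l(\gamma)\le\dots\le r(\gamma)\le r(0)$, and $l(h)=r(h)$ from the top level onwards.

The *left chunk of level $h$* lies between $l(h-\gamma)$ and $l(h)$. The *right chunk* lies between $r(h)$ and $r(h-\gamma)$. The definitions give three properties.

- **(P1)** In a nonempty chunk of level $h$, the highest step has level exactly $h$.
- **(P2)** The rests between chunks are first nonincreasing and then nondecreasing.
- **(P3)** Attach the left chunk of level $h$ to the first step of level at least $h$, and the right chunk to the last such step. This respects their order. At every position, the rest reached by the chunks attached so far is at most the rest of the original profile.

### 4.3 Structure of Local Solutions

In this subsection and the next, constants may depend on fixed parameters $c$ and $\zeta>0$.

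**Problem 2** (Local problem). We are given a sequence of frame shapes whose slots are subdivided into at most $c$ *cells* in total. Each cell has a memory cap of at most 2, and each bin has a capacity. A *label* specifies an action, its bin, and its cell if it is free. We are also given the allowed labels, the labels of reads that may be borrowed, and at most $c$ prescribed actions. Find framed epochs of minimum debt that contain the prescribed actions and respect the caps and capacities.

A prescribed action has a given label and duration. It may be exempted from having a parent or from creating a copy. If gradients occur, exactly two prescribed actions involve them: one supplies the first gradient and one consumes the last. After pruning, the actions on gradients therefore form a single *gradient path*.

The *graph* of a solution joins each action to its parents. A borrowed read has a *loan* vertex as its parent, and a loan of $x_j$ contributes $|x_j|$ to the debt.

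**Lemma 4.** *With $\zeta$ more memory, any solution can be replaced by one whose graph has $O(L^2)$ vertices and bounded treewidth. Neither the debt nor the use of any bin increases.*

*Proof.* Call an activation *key* if it is on the GPU at the beginning or end of some slot. Key activations have total size at most $4c$. Number them by increasing index, and let $q=\lceil4c/\zeta\rceil$. Some residue class modulo $q$ has total size at most $\zeta$. Its members are the *anchors*.

In each epoch, keep the first completed copy of each anchor until the end. Whenever a copy is completed while another completed copy of the same tensor is in the same memory, use the older one in its place. Then prune, keeping the prescribed actions. The actions on activations and the loans form a forest with $O(L)$ leaves and depth $O(L)$, which gives the size bound.

Remove the prescribed actions and the gradient transfers, whose number is bounded. The anchors divide the chain into blocks. Edges between blocks join consecutive blocks, and they are covered by the boundedly many copies of their common anchor and one gradient vertex. It thus suffices to bound the treewidth in one block.

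A block has at most $q+1$ key activations. It therefore has boundedly many loans, rigid actions, and actions whose copy reaches the end of a slot. After these are removed, each component lies in one slot.

Consider the forest of forward steps in a slot, rooted at the copies present at its beginning. For each $B_i$ in the slot, add two leaves, called *uses*, below its copies of $x_{i+1}$ and $x_i$, in this order. The indices of the uses are nonincreasing in time. We claim that the uses descending from any copy $z$ are consecutive.

Take three uses in order, the first and third descending from $z$. Let $\pi_k(t)$ be the index of the latest ancestor of the $k$-th use completed by time $t$. It grows in unit steps. Two such ancestors of equal index are both in memory, so they coincide. When $z$ becomes available, $\pi_1=\pi_3$.

- If $\pi_2\le\pi_3$ at that time, they meet by the second use, when $\pi_2\ge\pi_3$.
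- Otherwise $\pi_2>\pi_1$, and they meet by the first use, when $\pi_1\ge\pi_2$.

In both cases the second use descends from $z$.

The forest, together with a path through the uses, can thus be drawn in the plane with all uses on the outer face. It is 2-outerplanar, so its treewidth is at most 5 [17]. Contracting the two uses of each backward step gives the graph of the slot. $\square$

### 4.4 Dynamic Programming Algorithm

**Theorem 2.** *For fixed $c$ and $\zeta$, there is a polynomial-time algorithm for Problem 2 whose output exceeds each cap by at most $\zeta$, and each capacity by at most $\zeta$ times the largest capacity. If an exact solution of debt $D$ exists, the algorithm succeeds with debt at most $D$.*

*Proof.* It suffices to obtain errors bounded by an absolute multiple of $\zeta$. Take a reference solution from Lemma 4, with at most $N=O(L^2)$ vertices.

Increase the temporary memory of free forward steps so that their needs are multiples of $\zeta$. Round durations up to multiples of $\zeta/N$ times the largest capacity. Both changes are within the permitted errors.

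A graph of treewidth $w$ on $N$ vertices has a rooted binary tree decomposition of width at most $3w+2$ and height $O(\log N)$ [18]. Let $d=O(\log N)$ bound the number of levels, and add the prescribed vertices to every bag. Set $\gamma=\zeta/d$ and $\nu=\zeta2^{-d}$. The algorithm knows these bounds, but not the graph.

*Partial solutions.* A partial solution has a bounded number of *boundary* vertices, and any number of *inner* vertices. Inner vertices have all their parents and will receive no further edges. The cell limits, and the executions and releases of boundary vertices, divide time into a bounded number of *gaps*.

Each gap is declared *active* or *passive*. A passive gap contains no inner backward step. The inner steps of a gap are grouped into consecutive *packets*, which will not be split. We record a profile with one step per packet, whose values are upper bounds on the inner load.

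The *signature* lists the boundary labels, their missing parents, the order of their events, the status and recorded profile of each gap, and the inner duration in each bin. In each of $d$ rounds, we store one partial solution of least inner debt per signature. Recorded loads above 3 are rejected.

*Recurrence.* Take at most two partial solutions from earlier rounds. In all possible ways, identify or add boundary vertices, add edges between them, interleave the packets and boundary events consistently, and make some boundary vertices inner. Recorded loads add up. Choose the status of each new gap, and compress it as follows.

1. Regroup its packets into the chunks of its recorded profile, with unit $\gamma$. A chunk of level $h$ gets recorded peak $h$.
2. If the gap is active, round its rests up to multiples of $\gamma$.
3. If it is passive, simplify each chunk as described next, and repeat step 1. Then raise its rests to at least $\nu$, rounding the larger ones up to powers of $1+\gamma$.

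A chunk in a passive gap contains only forward steps and releases. Let $\rho$ be the larger of its two rests. Let $e$ be the largest need of its forward steps, not counting an input created by a boundary vertex, with $e=0$ if there is no forward step. Its peak is at least $e$. Given the boundary labels, $e$ has a bounded number of possible values.

For each copy that precedes the chunk, consider its descendants that are created in the chunk and survive it. Produce them all along the single path to the farthest one, retaining one copy of each surviving activation. Release the older copies at the end. No rest and no bin usage increases, and the peak is at most $e+2\rho$. We adopt this version if it improves the recorded peak. The recorded peak then lies in $[e,e+2\rho]$.

*Number of signatures.* A gap has $O(1/\gamma)$ chunks. There are $2^{O(1/\gamma)}$ choices for their levels and for each interleaving. By (P2), the same bound holds for the rests of an active gap.

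In a passive gap, consider a final chunk whose rests are at most $2^{-i}$. By (P1) and (P2), its level lies in $[e,e+2^{1-i}+\gamma]$ for one of the possible values $e$. Hence only $O(1+2^{-i}/\gamma)$ rests are at most $2^{-i}$.

In particular, boundedly many rests are at most $\gamma$, and each has polynomially many values. For $2^{-i}\ge\gamma$, the rests in $(2^{-i-1},2^{-i}]$ form two monotone sequences of at most $n_i=O(2^{-i}/\gamma)$ terms, drawn from $m=O(1/\gamma)$ values. Their number of choices is at most

$$\binom{m+n_i}{n_i}^2=2^{O((|i|+1)2^{-i}/\gamma)}.$$

The product over $i\ge-2$ is $2^{O(1/\gamma)}=N^{O(1)}$. The other parts of the signature also have polynomially many values. Stored solutions have $O(2^d)$ vertices, so the running time is polynomial.

*Correctness.* Consider a bag of height $j\ge1$, with $s$ bags in its subtree. Let $X$ be the corresponding part of the reference solution, whose boundary is shared with the parent bag. Every maximal run of inner vertices on the gradient path lies between two boundary vertices. Declare $X$ active between them. Two sibling parts are never active at the same time, and a part is active whenever one of its children is.

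We claim that round $j$ stores a solution with the boundary data and gap statuses of $X$, with no larger debt or bin usage, and with the following property. In each gap, its packets can be attached in order to the steps of $X$, so that each recorded peak or rest is at most

$$(1+\gamma)^j\bigl(v+2j\gamma\,[\text{peak}]+j\gamma\,[\text{active}]+s\nu\bigr),\tag{1}$$

where $v$ is the corresponding peak or rest of $X$, and brackets denote indicators.

For the induction, interleave the solutions for the children by placing each packet at its attached step. At any moment, at most one child is at a peak and at most one is active. The two middle terms of (1) are therefore not doubled.

By (P3), regrouping preserves the attachment and the bounds on rests. Compression adds at most $2\gamma$ to a peak and at most $\gamma$ to an active rest. A passive rest $r$ becomes at most $(1+\gamma)r+\nu$. This proves (1). The solution stored for the same signature inherits the property.

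At the root, leave only the prescribed vertices on the boundary and add their load. By (1), the error is at most an absolute multiple of $\zeta$. We return the complete solution of least debt whose recorded values are within the tolerances. $\square$

**Corollary 1.** *For every constant $T_0$, Theorem 1 holds for the instances with $T\le T_0$.*

*Proof.* Frame the optimal schedule by Lemma 3. Guess $T$ within a factor $1+\delta$, which takes $O(\log(T_0/U)/\delta+1)$ guesses. Round the slot lengths up so that their sum grows by at most $\delta T$. Only boundedly many frames remain per guess. Apply Theorem 2 with no borrowing, prescribing the two initial tensors and $B_0$. $\square$

## 5 Structure of Long Schedules

From now on $T\ge K$. Let $H$ be a constant bound on the number of slots given by Lemma 3 for length $3K$, plus one.

### 5.1 Cutting the Chain

Let $\eta$ be the constant fixed in the proof of Lemma 6. It depends only on $\delta$. An interval $[b,b')$ of layers is *admissible* if:

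1. its forward steps take total time at most $2K$;
2. either $|x_b|\le\eta$, or $|x_j|>\eta$ for all $j\in[b,b')$;
3. Theorem 2 finds an epoch of length at most $3K$ and memory $1+O(\delta)$ that reads $y_{b'}$ and writes $y_b$, borrowing any activations it needs.

The last test is run on all frames with at most $H$ slots whose lengths are multiples of $\delta/H$. By a shortest path computation, we partition the chain into the minimum number $n$ of admissible intervals, called *pieces*.

**Lemma 5.** *We have $n=O(T/K)$. Each piece has a forward epoch and a backward epoch, of total cost $O(K/\delta)$, that borrow every activation they read.*

*Proof.* Divide the chain wherever the cumulative forward time crosses a multiple of $K$, and wherever the start time of $B_i$ in the optimal schedule does. Divide each resulting interval once more, at its first activation of size at most $\eta$. This gives $O(T/K)$ intervals satisfying conditions 1 and 2.

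The optimal schedule performs the backward steps of each interval within time $2K$. Cutting out this period and applying Lemma 3 proves condition 3. Finally, the forward epoch of a piece reads $x_b$ and runs its forward steps. Both epochs have length, and hence debt, $O(K)$. $\square$

We call these two epochs the *fallback* of the piece.

Now cut the optimal schedule at the first end of a computation after each multiple of $K$. For every piece boundary $b$, also cut after the first computation of $x_b$ and after $B_b$. By $(*)$, this gives $E=O(T/K)$ epochs of length at most $2K+5$. Borrow the activations at piece boundaries and remove their writes. Remove repeated writes, prune, and frame each epoch.

Each epoch now belongs to the forward or backward phase of one piece $[b,b')$, its *own* piece, and it uses no index above $b'$. Indices below $b$, and the pieces containing them, are *foreign* to it.

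### 5.2 Gathering Foreign Work

A *bundle* in an epoch is a set of transfers and free forward steps, all with indices in one foreign piece, that shares no GPU copy with the other actions.

**Lemma 6.** *There are a constant $V$ and a plan on these $E$ epochs, with cost $(1+O(\delta))T$ and memory $1+O(\delta)$, such that:*

- *each epoch is framed, with at most $H$ slots and length at most $3K-1$;*
- *in each epoch, the bundles and the foreign transfers outside bundles number at most $V$ in total;*
- *the steps of each bundle form at most $V$ runs of consecutive steps.*

*Proof.* Whenever we delete a foreign write, the reads that it supplied become borrowed. This is permitted, since a foreign activation was computed in an earlier epoch.

*Trees.* In each epoch, the foreign key activations, in the sense of Lemma 4, have total size at most $4H$. Take every $q$-th one as an anchor, where $q=4H/\delta$, so that the anchors total at most $\delta$. Borrow them, read them in a new initial slot, and use these copies in place of all others. Merge duplicate reads in a bin, and prune.

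A *tree* is a foreign read together with its foreign descendants through GPU copies. No tree passes through an anchor other than its root, so it has at most $q$ writes. A tree is *tied* if it contains a rigid computation or supplies a GPU copy to a non-foreign action. At most $H$ trees are tied for the first reason. At most $qH$ are tied for the second, since their roots are at or after the last anchor.

The *weight* of a tree is the total duration of its actions, plus the total size of its GPU copies that are present at the beginning or end of a slot, plus 1 if it is tied. The weights in an epoch sum to at most a constant $W$.

*Tokens.* Make one tree the parent of another if the second reads what the first wrote. When more than $K$ trees read the same activation, borrow these reads. Then borrow the root reads of all trees whose depth lies in the cheapest residue class modulo $K$. Each operation adds debt $O(T/K)$.

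The remaining components are called *tokens*. They have depth less than $K$ and at most $qK$ children per tree, so they contain at most a constant number $S$ of trees. A token is *light* if its weight is at most $\eta<1$, and *heavy* otherwise. Light tokens have no tied tree.

Split each light token by pieces. Its part in $[b,b')$ consists of its actions with index strictly between $b$ and $b'$. If that part needs $x_b$, it uses an external copy that we supply later. After pruning, a surviving part contains a write of size at most $\eta$. By admissibility, $|x_b|\le\eta$. From now on these parts are the light tokens, with weights defined as before.

The actions of a token in one epoch form a *stage*. Let $\xi=1/(2SW)$. From a token of weight $w$, delete every stage of weight at most $\xi w$, and continue to call $w$ its weight. No tied tree is deleted, because $w\le SW$. The added debt is at most $S\xi WE\le E$.

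The tokens present in an epoch now have total weight at most $W/\xi$. In particular, heavy tokens account for at most $(q+1)SW/(\xi\eta)$ foreign transfers per epoch.

*Kinds of light tokens.* The *vector* of a stage lists its duration in each bin, and its rests at all positions $l(h)$ and $r(h)$ in each slot, with unit $\delta$. Every entry is at most $w$, by (P2).

The *kind* of a light token records, for each stage in order:

- the phase and frame shape of its epoch;
- its top level in each slot;
- its vector divided by $w$, rounded up to multiples of $1/\lceil2WH/(\delta\xi)\rceil$.

The number $\kappa$ of kinds is a constant that does not depend on $\eta$. Set

$$\omega=\frac{\delta}{4HS\kappa},\qquad V_0=\frac{W}{\xi\omega}+S\kappa,\qquad \eta=\min\Bigl(\omega,\frac{\delta}{V_0}\Bigr).$$

*Reassignment.* Fix a kind, and list its tokens by increasing piece. Within each piece, pack consecutive tokens into *lots* of weight in $[\omega,2\omega]$. Delete the remainder, which weighs less than $\omega$. Over all kinds, this adds debt at most $n\kappa\omega\le n$. The *coordinate* of a lot is the total weight in the original list up to its end.

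Suppose that stage $k$ is in the forward phase. Let $C_k(e)$ be the weight of the listed tokens whose stage $k$ originally occurs in epoch $e$ or earlier. Move stage $k$ of the lot with coordinate $t$ to the first epoch $e$ with $C_k(e)\ge t$.

This epoch originally had a stage $k$ of this kind, so it has the right shape. Since $C_{k+1}(e)\le C_k(e-1)$, the stages stay in strict order. All tokens counted by $C_k(e)$ lie in pieces foreign to $e$, so the lot does too. Treat backward stages in the same way, with time reversed.

Every stage still occurs between the forward and backward phases of its piece. All dependencies through CPU memory are therefore preserved.

For a given kind and stage, an epoch receives at most its original weight plus $2\omega$. Each entry of its total vector thus grows by at most

$$\frac{\delta\xi}{2WH}\cdot\frac W\xi+2\omega S\kappa=\frac\delta H.$$

The bins can be repaired at a cost of $\delta$ per epoch. An epoch receives at most $V_0$ lots. Give each its own copy of $x_b$, read in the initial slot and kept throughout. These copies total at most $\delta$. Each stage of a lot, with this copy, is a bundle.

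*Memory.* Fix a slot and remove the old light stages. Execute all new left chunks of level $h$ at the position of the first old step of level at least $h$. Execute the right chunks at the last such step. These steps exist because kinds record top levels. Chunks at the same position are executed in their order within a profile, and bundle by bundle within each level. Each bundle then has $O(H/\delta)$ runs.

Let $\Lambda(h)$ be the sum of the rests of the old stages at $l(h)$. Before the first old step of level at least $h$, each old stage has a rest at least equal to its rest at $l(h-\delta)$. During that step, the old load is therefore at least

$$\Lambda(h-\delta)-\eta+(h-\delta).$$

While the new left chunks of level $h$ run, the new load is at most $\Lambda(h-\delta)+\delta+h$, by (P1) and (P2). The right chunks are symmetric. Between these positions, the comparison in (P3) shows that the total rest grows by at most $\delta$. Memory thus grows by at most $3\delta$.

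The total debt is $O(T/K)=O(\delta^2T)$, and the length is $(1+O(\delta))T$. This gives the claimed cost. $\square$

### 5.3 Moving Transfers Along the Chain

The transfers outside bundles may be large, and they may feed arbitrarily many recomputations. We now show how to move them to equivalent activations further right. Set

$$\lambda=\delta/V,\qquad C=2/\lambda+2V+2,\qquad \mu=\lambda/(HC).$$

*Rounded* sizes and needs are obtained by rounding activation sizes and temporary memory up to multiples of $\mu$.

Consider an interval $[u,v)$ with *marks* $u\le a_1<\dots<a_s<v$. The marks divide $[u,v]$ into $s+1$ *stretches*. A stretch is *long* if its forward time exceeds $4K$. Every other stretch is divided into *atoms*, which are single layers or basins. A *basin* is an interval of indices with forward time at most $\mu$, whose two ends have the smallest rounded size in the interval.

To obtain the atoms, divide the interior indices of the stretch into $O(K/\mu)$ disjoint intervals of forward time at most $\mu$. In each, take the basin between the first and last indices of smallest rounded size, and recurse on both sides. The minimum increases at each recursive call. Discard basins reduced to one index, and make each layer outside the basins an atom. The number of atoms is at most a constant $A$. Basins are disjoint and contain no end of a stretch.

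The *class* of the marks records which stretches are long, and lists the atoms of the others. For each atom it gives:

- whether it is a basin;
- its rounded end sizes and its largest rounded need;
- its forward time, rounded to a multiple of $\mu/(A(s+1))$.

For bounded $s$, the number of classes is bounded independently of the length of $[u,v)$.

**Lemma 7.** *Consider a framed epoch with at most $H$ slots, length at most $4K$ and memory at most 2, in which no backward step uses an index below $v$. Let $\mathcal A$ be a union of components of the GPU dependencies among its actions with index in $[u,v]$. Suppose that $\mathcal A$ has at most $V$ transfers with index in $[u,v)$, all at marks $a_i$. Let $a'_i\ge a_i$ be marks of the same class.*

*Then $\mathcal A$ can be modified so that each write of $x_{a_i}$ becomes a write of $x_{a'_i}$, and each read of $x_{a_i}$ disappears or becomes a read of $x_{a'_i}$. Transfers keep their bins, and all users of $x_v$ are still supplied. Length and memory grow by $O(\lambda)$.*

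*Proof.* We first bound the number of copies. Let $z$ be the last index in $[u,v]$ with $|x_z|\le\lambda$, if there is one. Use the first completed copy of $x_z$ in $\mathcal A$ in place of the others. Prune $\mathcal A$, keeping its writes and the copies of $x_v$ in use.

At most $2/\lambda$ copies with index above $z$ are in memory at once. Up to index $z$, the forest has at most $V+1$ leaves, and hence at most $2V+2$ copies in memory at once. So $\mathcal A$ never holds more than $C$ copies, and charging rounded sizes costs $O(C\mu)$ memory. A path that enters a stretch now traverses it, so no long stretch is entered.

Next we contract each basin $[i,j]$. A *family* is a copy of $x_i$ with its descendants in the basin. Each family executes a layer of largest rounded need in the basin. Replace the family by a single copy, which is $x_i$ until the first such execution. At that moment, a *jump* runs through the whole basin, releasing each input after use. The resulting $x_j$ supplies all later users. We regard a jump as one action.

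The family always held a copy at least as large as the ends of the basin, so the rounded load does not increase. If the family held no copy at either end of the bin containing the jump, it already crossed the whole basin in that bin. At most $2C$ families are exceptions for a given bin, so its use grows by at most $2C\mu$.

Finally, let $p$ and $p'$ be corresponding atom ends for the two sets of marks, and replace $p$ by $\psi(p)=\max(p,p')$. This fixes $u$ and $v$, and sends $a_i$ to $a'_i$. The image of an atom is contained in one of the two corresponding atoms, and the image of a single layer is a single layer. Hence no rounded size or need increases.

Let $t(i)=\sum_{k<i}u_{F_k}$ and $D(p)=t(\psi(p))-t(p)=\max(0,t(p')-t(p))$. By the definition of a class, $D$ varies by at most $\mu$ along consecutive stretches that are not long.

Decompose the computations of $\mathcal A$ in one bin into paths ending at leaves of their forest. The duration of a path from $p$ to $r$ changes by $D(r)-D(p)$. If $r=v$, this is at most zero, however many such paths there are. Every other path ends in a copy that is in memory at the end of the bin. There are at most $C$ of these paths, and each grows by at most $\mu$.

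Each transfer also grows by at most $\mu$. All bins are repaired at total cost $O(HC\mu)=O(\lambda)$. $\square$

## 6 Linear Programming Algorithm

### 6.1 Configurations

Let $\Pi_0$ be the partition into pieces. Obtain $\Pi_{j+1}$ by merging $G_j$ consecutive parts of $\Pi_j$ at a time, with possibly fewer in the last part. The constant $G_j$ is fixed in Section 6.3 as a function of $g_j=G_0\cdots G_{j-1}$.

An epoch of Lemma 6 *touches* its own piece and those of its foreign transfers, at most $V+1$ pieces in all. It is *bad for $j$* if it touches two parts of $\Pi_j$ inside one part of $\Pi_{j+1}$. Each such $j$ reduces the number of parts touched, so an epoch is bad for at most $V$ values. For some $j<VK$, at most $E/K$ epochs are bad.

The algorithm tries every $j<VK$, and we analyze this value. Parts of $\Pi_j$ are called *segments*, and parts of $\Pi_{j+1}$ are called *groups*. Write $g=g_j$, $G=G_j$ and $R=VgK$. Classes of marks are always taken within their group.

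A *visit* describes the help that one epoch gives to a segment. It consists of:

- a frame shape with at most $H$ slots;
- at most $V$ *explicit* transfers, each given by a direction, a bin and the number of a mark;
- a *stub*, which gives a duration for each bin and a profile with at most $V^2$ steps for each slot. Its values are multiples of $\mu$, at most $4K$.

A *type* is a class with at most $RV$ marks, together with a list of at most $R$ visits. The number $\Theta$ of types depends on $g$ but not on $G$.

A *request* is a triple $(p,\theta,k)$ of a segment, a type and one of its visits. An epoch *serves* it if the epoch has the shape of that visit, contains the stub as dummy work, and performs the explicit transfers on some marks in $p$ of the class of $\theta$. These explicit reads need no source.

An epoch is *regular* for a segment $[b,b')$ if it is framed, with at most $H$ slots and length at most $3K$, and the following hold.

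1. It serves at most $V$ requests. They concern distinct groups, all below the group of $[b,b')$.
2. It has at most $V$ transfers with index below $b$, and no action with index above $b'$.
3. The transfers below $b$ that belong to no request are reads, in groups for which the epoch serves no request.

A read in item 3 is borrowed if it lies in the group of $[b,b')$. Otherwise it is *loose*: it needs no source and adds no debt.

Each segment $[b,b')$ is a *job*. A *configuration* of this job consists of:

- a type $\theta$, and marks in the segment that have its class;
- at most $R$ regular forward epochs, which together compute $x_{b'}$;
- at most $R$ regular backward epochs, which together read $y_{b'}$ and write $y_b$;
- a *filling* for the stub of each visit of $\theta$.

A filling is a self-contained set of transfers and free forward steps with indices in the segment. It respects the durations of the stub. Its steps split into consecutive runs, one per stub step, that respect the peaks and rests of the stub.

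Order the parts of a configuration as forward epochs, visits, backward epochs, and place the explicit transfers of the visits on its marks. We require every read with index in $[b,b']$ to follow a write or to be borrowed. A forward epoch may borrow only indices up to $b$, or up to an index computed in an earlier epoch.

The cost of a configuration is defined as for a plan, where only the forward and backward epochs contribute to the length and the number of epochs. The fallbacks of the pieces of a segment form one more configuration, which has no visit and serves no request.

Before each of the two phases of each segment, we also place $E_0$ *spare jobs*, where $E_0=O(L)$ is an upper bound on $E$. A configuration of a spare job is empty, or is one regular epoch using only indices below $b$. We number all possible epoch positions in execution order, and call these numbers *dates*.

**Lemma 8.** *In polynomial time, we can list configurations for each job so that every configuration with memory $1+O(\delta)$ has a listed counterpart. The counterpart has the same type, serves the same requests at the same dates, and costs at most $1+O(\delta)$ times as much. Its caps and capacities, including those of its fillings, are exceeded by at most $\mu$.*

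*Proof.* List the fallback directly. For the other configurations, round slot lengths up to multiples of $\delta/H$. This costs at most $\delta$ per epoch, and every epoch already costs at least 1.

Enumerate the frames, the type and its marks, the requests and their marks, the transfers below $b$, and the relative order of the stub steps. Also enumerate the computation of largest index in each forward epoch. There are boundedly many choices, each with polynomially many values.

What remains is an instance of Problem 2. The enumerated transfers and computations are prescribed, as are the first and last gradient transfers.

In a regular epoch, each step of a served stub becomes a cell that allows no free computation. The loads and durations of the stubs are subtracted from the caps and capacities.

In a visit, each stub step becomes a cell capped by its peak. Each rest becomes a cell that allows no free computation and is capped by that rest. The explicit transfers of the visit are prescribed with zero duration and no GPU copy.

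Apply Theorem 2 with $\zeta=\mu/(4K)$. $\square$

### 6.2 The Relaxation

For every job, the linear program chooses a probability distribution on its list. Let $s_{p\theta}$ be the probability that segment $p$ has type $\theta$. Let $A_{p\theta k}(t)$ be the expected number of epochs of date at most $t$ that serve $(p,\theta,k)$. We minimize the expected total cost subject to

$$A_{p\theta k}(\infty)=s_{p\theta},\qquad A_{p,\theta,k+1}(t)\le A_{p\theta k}(t-1).\tag{2}$$

This program has polynomial size.

**Lemma 9.** *Its optimum is at most $(1+O(\delta))T$.*

*Proof.* Start from the plan of Lemma 6. In each bad epoch, delete the bundles and writes below its own segment, and borrow what they wrote. Its remaining reads below that segment become borrowed or loose. This adds debt $O(K)$ per bad epoch, and hence total cost $O(E/\delta)=O(\delta T)$.

In any other epoch, each touched segment other than its own lies in a lower group, and is the only one touched in that group. The work of the epoch there defines a visit. The transfers outside bundles are its explicit transfers. The bundles form its filling, and their runs define its stub. Rounding the stubs adds $O(\delta)$ to the memory and length of the epoch.

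Call a segment *overloaded* if it owns more than $R$ epochs or receives more than $R$ visits. There are at most $(V+1)E/R$ such segments. Give each its fallback, at total cost

$$\frac{(V+1)E}{R}\cdot O(gK/\delta)=O(\delta T).$$

In the visits to an overloaded segment, delete the bundles and writes, and make the explicit reads loose. From the epochs that it owned, remove the gradient actions and the actions with index at least its left end. These epochs become its spare jobs, in their original order.

Every other segment now has a configuration, whose marks are the indices of the explicit transfers of its visits. Each visit is served exactly once, and in order, so (2) holds. Apart from the reads of bad epochs, only activations at segment boundaries can be charged to two jobs. They add cost $O(n/\delta)=O(\delta T)$. Lemma 8 completes the proof. $\square$

### 6.3 Rounding

A *service* for a segment of type $\theta$ consists of one served request of type $\theta$ for each of its visits, at strictly increasing dates. We require these requests to concern segments of the same group that lie strictly to its left.

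**Lemma 10.** *For any square integer $Q$, we can choose in polynomial time one configuration per job, with total cost at most the optimum of the relaxation. We can also give disjoint services to all segments that have visits, except for*

$$O\Bigl(\frac{R^3Vn}{\sqrt Q}+R^3VQ\,\Theta\,\bigl(n/G+1\bigr)\Bigr)\tag{3}$$

*of them.*

*Proof.* Take an optimal fractional solution. For each group and each type $\theta$ with visits, divide the segments of the group into consecutive *batches*. In each batch $\beta$, the sum $s_\beta$ of the $s_{p\theta}$ lies in $[Q,Q+1)$, except that the last may be smaller. The total number of batches is

$$N_b\le n/Q+\Theta(n/G+1).$$

Let $A_{\beta k}$ be the sum of the functions $A_{p\theta k}$ over the batch.

Form a second linear program with the same distributions and objective. In place of (2), fix the following quantities at their current values:

- every $s_\beta$ and every $A_{\beta k}(\infty)$;
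- the value of $A_{\beta k}$ at each date where it first reaches a multiple of $\sqrt Q$, and at the preceding date.

These are $O(R\sqrt QN_b)$ equations. By monotonicity, every solution keeps each $A_{\beta k}$ within $\sqrt Q$ of its original value at all dates.

At an optimal vertex, the number of jobs with a fractional distribution is at most the number of these equations. Give each such job the cheapest configuration in its support. The cost does not increase.

Let $e_\beta\ge1$ be an integer bounding the final changes of $s_\beta$ and of all $A_{\beta k}(t)$. A configuration serves at most $2RV$ requests, so we can take

$$\sum_\beta e_\beta=O(R^2V\sqrt QN_b).$$

The final integer counts satisfy $A_{\beta,k+1}(t)\le A_{\beta k}(t-1)+2e_\beta$. Thus the $(i+2e_\beta)$-th served request for visit $k+1$ is strictly later than the $i$-th for visit $k$. Linking them in this way gives at least $s_\beta-2Re_\beta$ disjoint complete sequences.

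Assign these sequences to segments of type $\theta$ in the *next* batch $\beta'$. At most $1+e_{\beta'}+2Re_\beta$ of those segments remain unserved. The first batch of each group and type contains at most $Q+1+e_\beta$ segments of that type. Summing gives (3). $\square$

*Proof of Theorem 1.* Take the configurations of Lemma 10 and execute their epochs by date. We turn them into a plan in four steps.

1. **Unserved segments.** Discard their visits and borrow the reads, within the segment, of their backward epochs. Each such segment adds cost $O(RK/\delta)$.
2. **Unassigned requests.** Remove their stubs and writes. Their reads become loose.
3. **Loose reads.** In each group, and for each class with one mark, borrow the activation of largest index in that class. The component of a loose read has no other transfer in its group. Lemma 7 therefore redirects it to this activation. The added debt is at most $\Theta$ per group.
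4. **Assigned requests.** The marks of the receiving segment have the right class and lie further right. Apply Lemma 7 to all actions of the epoch in that group, so that the explicit transfers move to these marks. Then replace the stub by the filling of the receiving segment.

Each served segment receives its visits in order. They occur between its forward and backward epochs, because they come from higher groups. Hence every read has its write or is borrowed. Every borrowed activation was computed in an earlier epoch, so the result is a plan.

Each epoch undergoes at most $V$ nontrivial applications of Lemma 7, to different groups or different components. It also receives at most $V$ fillings, each exceeding its stub by at most $\mu$. Its memory and length thus grow by $O(\delta)$. Since each epoch costs at least 1, this multiplies the cost by $1+O(\delta)$.

We now fix the remaining constants:

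$$\sqrt Q=R^4VK/\delta,\qquad G=Q^{3/2}\,\Theta.$$

They depend only on $\delta$ and $g$, as required. By (3), steps 1 and 3 add cost $O(n+G)$. Lemmas 2, 5 and 9 then give a schedule with memory $1+O(\delta)$ and makespan

$$(1+O(\delta))T+O(G).$$

Let $T_0=\max_{j<VK}G_j/\delta$. If $T>T_0$, the last term is $O(\delta T)$. If $T\le T_0$, Corollary 1 applies.

The algorithm runs both procedures, the second for every $j<VK$, and returns the shortest schedule obtained. Every schedule obtained is valid with memory $1+O(\delta)$. Applying Lemma 1 and choosing $\delta$ to be a small enough multiple of $\varepsilon$ proves the theorem. $\square$

## 7 Conclusions

On chains, with one link and unlimited CPU memory, the combination of offloading and checkpointing admits a polynomial-time approximation scheme with $1+\varepsilon$ times the memory. The guarantee holds against all schedules, with indivisible transfers and with no restriction on layer sizes or bandwidth. Proposition 1 shows that any such algorithm must sometimes offload during the backward phase.

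We do not know whether the extra memory can be avoided. The constants in our proof grow by iterated exponentiation in $1/\varepsilon$, and we have not implemented the algorithm, so a scheme with a moderate dependence on $\varepsilon$ would be valuable. Networks with branches, and the two recording modes of [2, 5], also remain to be treated.
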